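# Conflict-Averse Gradient Aggregation Reaches the Pareto Front in log\* Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

The aggregator CoMOGA of Kim, Hong, Park and Oh combines policy gradients into a direction that conflicts with no objective, and follows it to the boundary of a local region. We ask what avoiding conflict gains in tabular problems, where there are no poor local optima to escape. The gain is speed. With a local region of *fixed* size, the Pareto gap of the last iterate falls below $\delta$ after $O(\log^*(1/\delta))$ steps, where $\log^*$ is the iterated logarithm. This holds for every conflict-free nonnegative combination of natural gradients, with no nondegeneracy assumption and no assumption that the weights converge.

For contextual bandits with $N$ objectives, the sharp count is $N\log^*(1/\delta)+O(1)$. For discounted problems, the rate holds for a sufficiently small region once a KL check is added, and without the check CoMOGA can cycle. With safety constraints, the sharp count holds when the CoMOGA subproblem is solved without linearization. Rules that allow conflict can need $\Omega(1/\delta)$ steps of the same length.

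## 1 Introduction

Gradient methods for multi-objective reinforcement learning (RL) must turn several gradients into one update. CoMOGA [1] asks every objective to improve in proportion to a preference, takes the shortest update that does so, and scales it to a local region of Fisher radius $\epsilon$. Its authors motivate the absence of gradient conflict as protection against local optima. Their theory, however, is tabular, and there linear scalarization already finds optimal policies. What, then, does avoiding conflict achieve in the tabular setting?

The answer depends on the local region. The analysis in [1] shrinks the region to zero, while the experiments keep it fixed. A fixed radius seems to obstruct convergence. A typical Pareto point is a stochastic policy, the weights change at every step, and the steps never become shorter.

We show that a fixed radius and conflict avoidance together force very fast convergence. Once an objective has accumulated a large weight $W$, a conflict-free step can improve it by only $e^{-\Omega(W)}$. A step of fixed length must therefore exponentiate the accumulated weight of some objective. The Pareto gap is at most inversely proportional to the total weight, so it decays like the reciprocal of a tower of exponentials.

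For contextual bandits with a fixed radius, fixed dimensions and a uniform initial policy, the step counts are as follows.

| Nonnegative aggregation rule | On a fixed instance | Worst case over rewards |
|---|---|---|
| Every conflict-free rule | at most $N\log^*(1/\delta)+O(1)$ | $O(\log(1/\delta))$ |
| A natural rule with conflicts | $\Omega(\log(1/\delta))$ | $\Omega(1/\delta)$ |

We extend the $\log^*$ rate to discounted problems and to safety constraints. Each extension changes the update, and we show that the unchanged update fails in each case.

## 2 Related Work

**Conflict-averse aggregation.** MGDA [2], Nash-MTL [3] and UPGrad [4] produce conflict-free nonnegative combinations of gradients. The closest general result is by Hu, Ho and Yu [5], who study this class for smooth Euclidean problems. They prove an $O(T^{-1/2})$ rate to Pareto stationarity, and $O(1/T)$ for convex objectives under monotone descent.

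In tabular RL, the guarantee in [1] is asymptotic and relies on convergence of the weights. Gu et al. [6] obtain $O(T^{-1/2})$ for a random iterate of a constrained conflict-averse natural gradient method, allowing estimated values. Zhou et al. [7] obtain $\tilde O(1/T)$ for prescribed scalarizations. With exact tabular gradients, our bounds improve these polynomial rates to a tower rate at the last iterate.

**Natural policy gradient.** For one objective, linear and superlinear rates are known under suitably growing step sizes [8, 9]. Large steps then approximate policy iteration. That explanation fails for an aggregator, because the scalar reward changes at every step and large steps can cycle (Proposition 5.3).

**Entropic linear programming.** Müller and Cayci [10] identify the natural gradient flow with an entropic central path. Lemma 4.1 is a discrete version of that idea for changing rewards, and uses the invariance under reward shaping [11]. Entropic solutions of a linear program converge exponentially [12, 13], with an exponent that depends on the objective and degenerates near ties. Our weights may approach ties, so we round them with Hoffman's bound [14]. Theorem 4.6 also uses the standard three-point argument for Bregman proximal methods [15].

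## 3 Background

**Constrained multi-objective MDP.** The state space $\mathcal S$ and action space $\mathcal A$ are finite. The transition kernel is $P$, the discount is $\gamma\in[0,1)$, and the initial distribution $\rho$ has full support. The case $\gamma=0$ is a contextual bandit. Put
$$\Gamma:=\frac{2}{1-\gamma},\qquad \zeta:=(1-\gamma)\min_s\rho(s).$$

A policy $\pi$ has a normalized discounted state distribution $d^\pi\ge\zeta$ and an occupancy measure $q^\pi(s,a)=d^\pi(s)\pi(a|s)$. The objectives are $J_i(\pi)=r_i^\top q^\pi$ for $i\le N$, where $|r_i|\le1$. A policy is *feasible* if $c_k^\top q^\pi\le d_k$ for all $k\le M$. The feasible occupancy measures form a polytope $\mathcal Q$.

**Definition 3.1 (Pareto gap).** For a feasible policy $\pi$,
$$\operatorname{gap}(\pi):=\max_{\mu\text{ feasible}}\ \min_i\,\bigl(J_i(\mu)-J_i(\pi)\bigr).$$

The gap vanishes exactly when no feasible policy is strictly better in every objective. This weak optimality is also the notion used in the proof of [1, Lemma B.1]. We stop a run if its gap is zero.

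**Local region.** Define
$$\langle x,y\rangle_\pi:=\sum_{s,a}q^\pi(s,a)x(s,a)y(s,a),\qquad D(\mu\|\pi):=\sum_s d^\mu(s)\,\mathrm{KL}\bigl(\mu(\cdot|s)\|\pi(\cdot|s)\bigr).$$
For softmax policies, $\|x\|_\pi$ is the Fisher norm of a logit change $x$ that has mean zero in each state. The natural gradient of $J_i$ is the advantage function $A_i^\pi$ of $r_i$ [16]. An index $t$ refers to the policy $\pi_t$.

Starting from a policy $\pi_0$ with full support, an aggregator chooses weights $w_t\in\mathbb R^N_{\ge0}$ and sets
$$x_t=\sum_i w_{t,i}A_i^t,\qquad \pi_{t+1}(a|s)=\pi_t(a|s)\,e^{x_t(s,a)-z_t(s)}.\tag{1}$$
The normalizer is $z_t(s)=\mathrm{KL}(\pi_t(\cdot|s)\|\pi_{t+1}(\cdot|s))\ge0$.

**Definition 3.2 (Conflict-free step).** A step (1) is conflict-free if $\langle A_i^t,x_t\rangle_t\ge0$ for every $i$. Its length is $\|x_t\|_t$.

**CoMOGA.** For $M=0$ and a preference $\omega\ge0$ with $\|\omega\|_\infty=1$, CoMOGA solves
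$$\min_x\|x\|_t^2\quad\text{s.t.}\quad\langle A_i^t,x\rangle_t\ge\omega_i\,\epsilon\|A_i^t\|_t\quad\forall i,\tag{2}$$
and clips the solution to length $\epsilon$.

If the gap is positive, moving $q_t$ toward a strictly better occupancy measure increases every objective. Hence (2) is feasible and every $A_i^t$ is nonzero. By the KKT conditions, the solution is a nonnegative combination of the $A_i^t$. Its length is at least $\epsilon$, since some $\omega_i$ equals one. Thus CoMOGA takes conflict-free steps of length exactly $\epsilon$, even if the preference varies with time.

**Notation.** Let $\operatorname{tow}(0)=1$, $\operatorname{tow}(j+1)=e^{\operatorname{tow}(j)}$, and $\log^*y:=\min\{j:\operatorname{tow}(j)\ge y\}$. Put
$$B_0:=\max\Bigl\{1,\ \max_{s,a}\log\frac1{\pi_0(a|s)}\Bigr\}\ \ge\ \log|\mathcal A|.$$

## 4 Convergence Analysis

The analysis has four parts: **1)** bounding the gap by the accumulated weights, **2)** proving a general growth theorem for conflict-free steps, **3)** applying it to a fixed local region, and **4)** adding safety constraints. We assume $M=0$ until Section 4.4. All proofs are in Appendix B.

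### 4.1 Accumulated Weights

Let $W_t:=\sum_{u<t}w_u$ and $E_t:=\sum_{u<t}z_u$. Set $B_t:=B_0+\max_sE_t(s)$ if $\gamma>0$, and $B_t:=B_0$ if $\gamma=0$. For $W\in\mathbb R^N$ and $U\in\mathbb R^{\mathcal S}$, define the Bellman slack
$$f_{W,U}(s,a):=U(s)-\gamma\sum_{s'}P(s'|s,a)U(s')-\sum_iW_ir_i(s,a).$$

**Lemma 4.1.** *For any steps of the form (1), there is $U_t$ such that $f_{W_t,U_t}=\log(1/\pi_t)-\xi_t$ with $0\le\xi_t\le B_t$. Moreover,*
$$\|W_t\|_1\operatorname{gap}(\pi_t)\le B_t.$$

### 4.2 General Conflict-Free Updates

Hoffman's bound [14] states that for every matrix $C$ there is a constant $\kappa_C$ with the following property. For each vector $v$, some $v'$ satisfies $Cv'\le0$ and $\|v-v'\|_\infty\le\kappa_C\|(Cv)_+\|_\infty$.

We apply it to the finitely many systems, indexed by $I\subseteq\mathcal S\times\mathcal A$,
$$W\ge0,\qquad f_{W,U}\ge0,\qquad f_{W,U}\le0\text{ on }I.\tag{3}$$
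This gives a constant $\kappa\ge1$ that depends only on $(P,r,\gamma)$. If $(W,U)$ violates each inequality of (3) by at most $L$, then some solution $(W',U')$ satisfies
$$\|W'-W\|_\infty\le\kappa L,\qquad\|f_{W',U'}-f_{W,U}\|_\infty\le\kappa L.\tag{4}$$

The next lemma shows that a heavily weighted objective can hardly be improved without conflict. It holds for each objective separately, however unequal the weights are.

**Lemma 4.2.** *Let $x_t$ be conflict-free and let $B\ge B_t$. For every $i$,*
$$\langle A_i^t,x_t\rangle_t\le\frac{5\Gamma\|x_t\|_t}{1+W_{t,i}/B}.$$
*If $W_{t,i}\ge12\kappa B$, then also*
$$\langle A_i^t,x_t\rangle_t\le\Gamma\,e^{-W_{t,i}/(8\kappa)}\|x_t\|_t.$$

Since $\|x_t\|_t^2=\sum_iw_{t,i}\langle A_i^t,x_t\rangle_t$, a long step with small improvements needs a large weight.

**Theorem 4.3.** *Suppose that the first $T$ steps are conflict-free, and that at least $n>0$ of them have length at least $\ell\in(0,1]$. Let $B\ge B_T$ and $\alpha:=\ell/(5\Gamma N)$. Then*
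$$\operatorname{gap}(\pi_T)\le\frac1{(1+\alpha/B)^{n/N}-1}.$$
*Furthermore, $\operatorname{gap}(\pi_T)\le\delta$ whenever*
$$\frac nN\ \ge\ \log^*\frac1\delta+\frac{5B}{\alpha}\log\frac{16\kappa}{\alpha}.\tag{5}$$

### 4.3 Fixed Local Region

For contextual bandits, Theorem 4.3 applies to CoMOGA without modification.

**Theorem 4.4.** *Let $\gamma=0$ and $0<\epsilon\le1$. Every sequence of conflict-free steps of length $\epsilon$ satisfies*
$$\operatorname{gap}(\pi_T)\le\Bigl[\Bigl(1+\frac{\epsilon}{10NB_0}\Bigr)^{T/N}-1\Bigr]^{-1}.$$
*It also satisfies $\operatorname{gap}(\pi_T)\le\delta$ for all*
$$T\ \ge\ N\log^*\frac1\delta+\frac{50N^2B_0}{\epsilon}\log\frac{160N\kappa}{\epsilon}.$$

For $\gamma>0$ we must also control $B_t$. The Fisher norm cannot do this, because a short step may make a very rare action dominant. We therefore add a *KL check*, as in TRPO [17]. A step of length $\epsilon$ is multiplied by the largest factor in $(0,1]$ for which $D(\pi_t\|\pi_{t+1})\le\epsilon^2$. The check needs no further policy evaluation, and the resulting step satisfies
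$$\max\bigl\{\|x_t\|_t^2,\ D(\pi_t\|\pi_{t+1})\bigr\}=\epsilon^2.\tag{6}$$

**Theorem 4.5.** *Let $\gamma\in[0,1)$, and put*
$$K:=\frac{5\sqrt{|\mathcal A|}}{\zeta},\qquad G:=\frac{800\,\Gamma N^2K^2}{\zeta},\qquad\Lambda:=\log\frac{G\kappa}{\epsilon}.$$
*Suppose that $0<\epsilon\le1$ and $\epsilon\Lambda\le1/G$. Every sequence of conflict-free steps satisfying (6) has $\operatorname{gap}(\pi_T)\le\delta$ for all*
$$T\ \ge\ 8KN\log^*\frac1\delta+\frac{GB_0\Lambda}{\epsilon}.$$

The condition on $\epsilon$ holds for all sufficiently small radii and does not involve $\delta$. One radius therefore serves every accuracy. The rewards enter only through $\log\kappa$.

### 4.4 Safety Constraints

Now let $M$ be arbitrary, and let $\pi_0$ be feasible with full support. Linearized constraints can halt CoMOGA at a positive gap (Section 5). We therefore return to its subproblem before linearization [1, Eq. (4)], and use the KL divergence in place of its quadratic model:
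$$\pi^\tau\in\operatorname*{argmin}_{\pi\text{ feasible}}D(\pi\|\pi_t)\quad\text{s.t.}\quad J_i(\pi)\ge J_i(\pi_t)+\tau\omega_i\|A_i^t\|_t\quad\forall i.\tag{7}$$

Let $\bar\tau$ be the largest $\tau\ge0$ for which (7) is feasible. If some $\tau\in[0,\bar\tau)$ gives $D(\pi_t\|\pi^\tau)=\epsilon^2$, we set $\pi_{t+1}=\pi^\tau$. Otherwise we stop and return $\pi^{\bar\tau}$, whose gap is zero by maximality of $\bar\tau$. We call this method *exact CoMOGA*. Its iterates are feasible and no objective ever decreases.

**Theorem 4.6.** *For every $\epsilon>0$ and every sequence of preferences, the iterates of exact CoMOGA satisfy*
$$\operatorname{gap}(\pi_T)\le\Bigl[\Bigl(1+\frac{T\epsilon^2}{3B_0}\Bigr)^{T/N}-1\Bigr]^{-1}.\tag{8}$$
*If the run does not stop, then $\pi_t$ converges to a feasible policy with zero gap. In addition, there is $T_0$, depending on the run but not on $\delta$, such that $\operatorname{gap}(\pi_T)\le\delta$ for all $T\ge N\log^*(1/\delta)+T_0$.*

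The bound (8) is already superlinear. It does not depend on $|\mathcal S|$, $M$, $\gamma$, $\rho$, $\kappa$ or a Slater margin.

## 5 Tightness and Ablations

We first show that the rate is optimal, and then remove the ingredients one at a time. The three propositions are proved in Appendix A.

**Proposition 5.1 (Tightness).** *For every $N$ and $\epsilon$, there is a contextual bandit on which every method with steps of length at most $\epsilon$ needs $\log^*(1/\delta)-O(1)$ steps. If the preference cycles through the unit vectors, both CoMOGA and exact CoMOGA need $N\log^*(1/\delta)-O(1)$ steps on it.*

**Proposition 5.2 (Allowing conflict).** *Let $N=2$ and $\epsilon\le1/6$. Consider the rule that takes a step of length $\epsilon$ along the natural gradient of the objective with the smaller return. For each $\beta\in(0,1/2]$, there is a three-action bandit on which, from the uniform policy,*
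$$\operatorname{gap}(\pi_T)\ge\tfrac{\beta}{6}\,e^{-6\beta\epsilon T}.$$
*For $\epsilon T\ge1/3$, the choice $\beta=1/(6\epsilon T)$ gives a gap of at least $1/(100\,\epsilon T)$.*

A fixed scalarization is also fast, being the case $N=1$ of our theorems. The role of conflict avoidance is to preserve this speed when the weights are chosen adaptively.

**Proposition 5.3 (Removing the KL check).** *There is a two-state MDP with $N=2$, $M=0$ and $\gamma=1/2$ with the following property. For each $c>0$ there is an initial policy with full support from which CoMOGA, with $\omega=(1,1)$ and any radii $\epsilon_t\ge c/(t+1)$, satisfies $\liminf_t\operatorname{gap}(\pi_t)\ge1/40$.*

This covers fixed radii and the Robbins–Monro radii $c/(t+1)$. The update is [1, Eq. (10)] with $(g_{\min},g_{\max})=(0,\infty)$, the values listed for the experiments there. Thus the condition $g_{\min}>0$, which the proof of [1, Theorem 4.3] uses, cannot be dropped.

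**Linearizing the constraints.** Take a two-action bandit whose reward and cost both indicate the first action, with threshold $1/2$. Suppose that this action has probability $p=1/2-\epsilon/4$, where $\epsilon\le1$. The linearized subproblem [1, Eq. (5)] requires a first-order gain of at least $\epsilon\sqrt{p(1-p)}$ and at most $\epsilon/4$, which is impossible. The convention in [1] is then to take a zero step, so the gap stays at $\epsilon/4$.

## 6 Conclusions and Limitations

Avoiding gradient conflict has a provable benefit even without local optima. With a fixed Fisher radius, it forces the accumulated weights to grow as a tower of exponentials, whatever rule selects them.

The analysis assumes exact tabular gradients and exact arithmetic, and it does not cover distillation into a preference-conditioned policy. The gap certifies weak Pareto optimality. Theorems 4.4 and 4.5 bound the gap without asserting convergence of the policy, and we do not claim that the constants in Theorem 4.5 are sharp. Each step (7) is a convex program over occupancy measures, so Theorem 4.6 counts aggregation steps and is not a running-time bound. We leave open whether a linearized constrained method can converge comparably fast.

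## References

[1] D. Kim, M. Hong, J. Park, S. Oh. Conflict-averse gradient aggregation for constrained multi-objective reinforcement learning. arXiv:2403.00282.

[2] J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *C. R. Math.*, 2012.

[3] A. Navon et al. Multi-task learning as a bargaining game. *ICML*, 2022.

[4] P. Quinton, V. Rey. Jacobian descent for multi-objective optimization. arXiv:2406.16232.

[5] Z. Hu, K. Ho, Y. Yu. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452.

[6] S. Gu et al. Safe and balanced: A framework for constrained multi-objective reinforcement learning. arXiv:2405.16390.

[7] R. Zhou, T. Liu, D. Kalathil, P. R. Kumar, C. Tian. Anchor-changing regularized natural policy gradient for multi-objective reinforcement learning. arXiv:2206.05357.

[8] S. Khodadadian, P. R. Jhunjhunwala, S. M. Varma, S. T. Maguluri. On the linear convergence of natural policy gradient algorithm. arXiv:2105.01424.

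[9] L. Xiao. On the convergence rates of policy gradient methods. arXiv:2201.07443.

[10] J. Müller, S. Cayci. Optimal rates of convergence for entropy regularization in discounted Markov decision processes. arXiv:2406.04163.

[11] A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations. *ICML*, 1999.

[12] R. Cominetti, J. San Martín. Asymptotic analysis of the exponential penalty trajectory in linear programming. *Math. Program.*, 1994.

[13] J. Weed. An explicit analysis of the entropic penalty in linear programming. *COLT*, 2018.

[14] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.

[15] G. Chen, M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.*, 1993.

[16] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.

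[17] J. Schulman et al. Trust region policy optimization. *ICML*, 2015.

## Appendix A: Toy Examples

### A.1 Proof of Proposition 5.1

Take $\gamma=0$, states $1,\dots,N$, actions $0,1$, and uniform $\rho$ and $\pi_0$. Let $r_i$ be the indicator of the pair $(i,1)$. Write $p_i=\pi(0|i)=1/(1+e^{\theta_i})$, so that the gap is $\min_ip_i/N$.

A step of length at most $\epsilon$ changes $\theta_i$ by at most
$$\epsilon\sqrt{\frac{N}{p_i(1-p_i)}}\le2\epsilon\sqrt N\,e^{|\theta_i|/2}.$$
By induction, $|\theta_i|\le\operatorname{tow}(k+O(1))$ after $k$ changes. If every state has been changed at most $k$ times, the gap is therefore at least $1/\operatorname{tow}(k+O(1))$. Taking $k=T$ proves the first claim.

When $\omega$ is the $i$th unit vector, the solutions of (2) and (7) change only state $i$. We may then take $k=\lceil T/N\rceil$, which proves the claim for CoMOGA.

For exact CoMOGA, $D(\pi_t\|\pi^\tau)$ grows continuously from $0$ to $\infty$ as $\tau\uparrow\bar\tau$, so the run never stops. A step from $p_i$ to $p_i'$ satisfies $N\epsilon^2\ge p_i\log(1/p_i')-\log2$. Thus $1/p_i'\le\exp((N\epsilon^2+1)/p_i)$, and again $1/p_i\le\operatorname{tow}(k+O(1))$ after $k$ changes. ∎

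### A.2 Proof of Proposition 5.2

Give the three actions the rewards $(1,0)$, $(0,1)$ and $(\frac12-\beta,\frac12-\beta)$. Their probabilities satisfy
$$p_1/p_2=e^{W_1-W_2},\qquad p_3=\sqrt{p_1p_2}\;e^{-\beta(W_1+W_2)}.$$
In particular $p_3\le1/3$, and the rule increases the smaller of $W_1$ and $W_2$.

If $|W_1-W_2|\le1$, then $p_1,p_2\ge\frac{2}{3(1+e)}\ge\frac16$. Hence $\|A_i\|^2\ge p_1p_2\ge1/36$, and the new weight is at most $6\epsilon\le1$. By induction, $|W_1-W_2|\le1$ at all times and $\|W_T\|_1\le6\epsilon T$.

Splitting the mass $p_3$ equally between the first two actions improves both objectives by $\beta p_3\ge\frac\beta6e^{-6\beta\epsilon T}$. ∎

### A.3 Proof of Proposition 5.3

Let $\rho$ be uniform. State 1 has the actions *stay* and *go*, both with reward $(\frac25,\frac25)$. The first remains in state 1 and the second moves to state 2. They can be duplicated to equalize the action sets. State 2 is absorbing and has four actions, with rewards
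$$a:(1,0),\qquad b:(0,1),\qquad a':(1,0)-\tfrac1{50}(3,1),\qquad b':(0,1)-\tfrac1{50}(1,3).$$

Call a policy *$(a,m)$-concentrated* if:

- the log-odds of $a'$ against $a$ equal $-m$;
- the log-odds of $b$ and $b'$ against $a$, and of *go* against *stay*, lie in $[-11m,-2m]$.

Define $(b,m)$-concentration symmetrically. We claim that, for large $m$, a step of radius $\epsilon\ge c/m$ maps an $(a,m)$-concentrated policy to a $(b,m')$-concentrated policy with $m'\ge m+1$. All estimates below are uniform as $m\to\infty$.

The advantages tend to those of the deterministic policy $(\textit{stay},a)$:
$$A(\textit{go})=(\tfrac35,-\tfrac25),\quad A(a')=-\tfrac1{50}(3,1),\quad A(b)=(-1,1),\quad A(b')=(-1,1)-\tfrac1{50}(1,3).$$
The actions *stay* and $a$ have advantages $O(e^{-m})$, while *go*, $b$ and $b'$ have probabilities $O(e^{-2m})$. So $a'$ dominates both norms, and
$$\|A_1\|=(3+o(1))\|A_2\|=\Theta(e^{-m/2}).$$

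For $\omega=(1,1)$, the KKT conditions show that the solution of (2) is a positive multiple of $A_1/\|A_1\|+A_2/\|A_2\|$. The weights are therefore $w\,(1,3+o(1))$ with $w\ge\epsilon/(2\|A_1\|)$. In particular $m=o(w)$, so the old log-odds are negligible.

Up to $o(w)$, the new log-odds of $b'$, $a$ and $a'$ against $b$ are $-w/5$, $-2w$ and $-2.12w$. Those of *go* against *stay* are $-3w/5$. The claim follows with $m'=(1/5+o(1))w$.

Start from an $(a,m_0)$-concentrated policy with $m_0\ge1$ large. By symmetry and induction, $m_t\ge m_0+t$, so $\epsilon_t\ge c/m_t$ at every step. The even iterates tend to $(\textit{stay},a)$ and the odd iterates tend to $(\textit{stay},b)$.

The policy $(\textit{stay},a)$ has returns $(\frac7{10},\frac15)$. Choosing *go*, and then $a$ and $b$ with probabilities $\frac56$ and $\frac16$, improves both returns by $\frac1{40}$. The other limit is symmetric, and the gap is continuous. ∎

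## Appendix B: Proofs

For a reward function $f$, let $Q^\pi[f]$ and $A^\pi[f]$ be its action-value and advantage functions. We use two facts.

First, the reward $U-\gamma PU$ has action values $U(s)$ under every policy. Hence
$$A^\pi[f_{W,U}]=-\sum_iW_iA_i^\pi,\qquad (q^\mu-q^\pi)^\top f_{W,U}=-W^\top\bigl(J(\mu)-J(\pi)\bigr).\tag{9}$$

Second, let $P^\pi$ be the transition operator on state-action pairs. Since $\gamma(P^\pi)^\top q^\pi\le q^\pi$, Jensen's inequality gives $\|\gamma P^\pi f\|_\pi\le\sqrt\gamma\|f\|_\pi$. Now $Q^\pi[f]=\sum_{k\ge0}(\gamma P^\pi)^kf$, and subtracting a conditional mean does not increase the norm. Therefore
$$\|A^\pi[f]\|_\pi\le\frac{\|f\|_\pi}{1-\sqrt\gamma}\le\Gamma\|f\|_\pi.\tag{10}$$

### B.1 Proof of Lemma 4.1

Let $V_u$ be the value function of $\pi_u$ for the reward $\sum_iw_{u,i}r_i$. Then $x_u=-f_{w_u,V_u}$. Summing the logarithm of (1) and setting $U_t=\sum_{u<t}V_u$ gives
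$$f_{W_t,U_t}=-\log(\pi_t/\pi_0)-E_t.$$
If $\gamma=0$, we replace $U_t$ by $U_t+E_t$, and $E_t$ by zero in the rest of this proof. The first claim holds with $\xi_t=\log(1/\pi_0)+E_t$.

By (9), every policy $\mu$ satisfies
$$W_t^\top\bigl(J(\mu)-J(\pi_t)\bigr)=(q^\mu)^\top\log\frac{\pi_t}{\pi_0}-D(\pi_t\|\pi_0)+(q^\mu-q_t)^\top E_t\le B_t.$$
For a policy $\mu$ attaining the gap, the left side is at least $\|W_t\|_1\operatorname{gap}(\pi_t)$. ∎

### B.2 Proof of Lemma 4.2

We drop the index $t$ and write $h=\log(1/\pi)$, so that $f_{W,U}=h-\xi$. Because the step is conflict-free, (9) and (10) give, for every $W'\ge0$ and every $U'$,
$$W_i'\langle A_i,x\rangle\le\sum_jW_j'\langle A_j,x\rangle\le\Gamma\,\|f_{W',U'}\|\,\|x\|.\tag{11}$$

*First bound.* In each state, the actions with $h>\log|\mathcal A|+u$ have total probability at most $e^{-u}$. Thus $\|h\|\le\log|\mathcal A|+\sqrt2$, and $\|f_{W,U}\|\le\|h\|+B\le4B$. By (11),
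$$W_i\langle A_i,x\rangle\le4\Gamma B\|x\|.$$
Also $\langle A_i,x\rangle\le\Gamma\|x\|$ by (10). Adding $B$ times this inequality proves the first bound.

*Second bound.* Put $L=W_i/(2\kappa)\ge6B$ and $I=\{h\le L\}$. We have $f_{W,U}\ge-B$ everywhere and $f_{W,U}\le L$ on $I$. Hence $(W,U)$ violates (3) by at most $L$. Choose a solution $(W',U')$ satisfying (4), and write $f'=f_{W',U'}$. Then
$$W_i'\ge\kappa L,\qquad f'=0\text{ on }I,\qquad0\le f'\le h+\kappa L\le2\kappa h\text{ off }I.$$
Since $h^2e^{-h}$ decreases for $h\ge2$,
$$\|f'\|^2\le4\kappa^2\sum_sd^\pi(s)\sum_{a:\,h>L}h^2e^{-h}\le4\kappa^2|\mathcal A|L^2e^{-L}.$$
Now (11) yields $\langle A_i,x\rangle\le2\sqrt{|\mathcal A|}\,\Gamma e^{-L/2}\|x\|$. Finally, $2\sqrt{|\mathcal A|}\le e^{3B/2}\le e^{L/4}$, and $L/4=W_i/(8\kappa)$. ∎

### B.3 Proof of Theorem 4.3

At each step of length at least $\ell$, some index $i$ satisfies $w_{t,i}\langle A_i^t,x_t\rangle_t\ge\|x_t\|_t^2/N$. We say that the step *hits* $i$. By Lemma 4.2, a hit implies
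$$w_{t,i}\ge\alpha\bigl(1+W_{t,i}/B\bigr),\tag{12}$$
$$w_{t,i}\ge\alpha\,e^{W_{t,i}/(8\kappa)}\quad\text{if }W_{t,i}\ge12\kappa B.\tag{13}$$

Fix an index $i$ that is hit at least $n/N$ times. Its accumulated weight never decreases. By (12), each hit multiplies $1+W_{t,i}/B$ by at least $1+\alpha/B$. Lemma 4.1 then gives the first claim.

For the second claim, put $\lambda=\log(16\kappa/\alpha)\ge1$ and $k_0=\lceil4B\lambda/\alpha\rceil\le5B\lambda/\alpha$. After $k_0$ hits,
$$1+W_{t,i}/B\ge e^{k_0\alpha/(2B)}\ge(16\kappa/\alpha)^2\ge1+16\kappa\lambda.$$
From then on, $y_t:=W_{t,i}/(16\kappa B)\ge\lambda$. At each further hit, (13) gives
$$y_{t+1}\ge\frac{e^{2By_t-\lambda}}{B}\ge\frac{e^{By_t}}{B}\ge e^{y_t},$$
where the last inequality uses $e^{(B-1)y_t}\ge e^{B-1}\ge B$.

After $k_0+j$ hits, we thus have $W_{t,i}\ge B\operatorname{tow}(j)$. Condition (5) allows $j=\log^*(1/\delta)$, and Lemma 4.1 completes the proof. ∎

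### B.4 Proof of Theorem 4.4

Apply Theorem 4.3 with $n=T$, $\ell=\epsilon$, $B=B_0$ and $\Gamma=2$, so that $\alpha=\epsilon/(10N)$. ∎

### B.5 Proof of Theorem 4.5

The KL check may make individual steps very short. We show that a fixed fraction of the steps remain long.

*A potential inequality.* Fix a time and a state. Let $p$ and $p'$ be the old and new action distributions, so that $p_a'=p_ae^{x_a-z}$ and $\sum_ap_ax_a=0$. Define
$$\Psi(p)=\sum_a\sqrt{p_a},\quad\sigma^2=\sum_ap_ax_a^2,\quad\varphi(x)=e^{x/2}-1-\frac x2\ge0,\quad Y=\sum_a\sqrt{p_a}\,\varphi(x_a).$$
For every real $x$,
$$e^x-1-x=(x/2+\varphi)^2+2\varphi\le x^2+4\varphi^2.$$
Indeed, $(x/2+\varphi)^2\le x^2/2+2\varphi^2$. Also $2\varphi\le x^2/2$ for $x\le2$, and $2\varphi\le x\varphi\le(x^2+\varphi^2)/2$ for $x>2$.

Averaging under $p$ gives $z\le e^z-1\le\sigma^2+4Y^2$. Hence $Y\ge(\sqrt z-\sigma)/2$. By the Cauchy–Schwarz inequality,
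$$e^{z/2}\Psi(p')=\Psi(p)+\frac12\sum_a\sqrt{p_a}\,x_a+Y\ge\Psi(p)+\frac{\sqrt z}2-\sqrt{|\mathcal A|}\,\sigma.$$

The hypotheses imply $\epsilon\le1/K$. So (6) gives $z\le\epsilon^2/\zeta\le1/(16|\mathcal A|)$, and therefore $(e^{z/2}-1)\Psi(p')\le z\sqrt{|\mathcal A|}\le\sqrt z/4$. We obtain
$$\sqrt z\le4\bigl(\Psi(p')-\Psi(p)\bigr)+4\sqrt{|\mathcal A|}\,\sigma.\tag{14}$$

*Counting long steps.* By (6), $\epsilon\le\|x_t\|_t+\sum_s\sqrt{z_t(s)}$. Also $\sum_s\sigma_t(s)\le\|x_t\|_t/\zeta$. We sum (14) over states and times, using $0\le\Psi\le\sqrt{|\mathcal A|}$ and $|\mathcal S|\le1/\zeta$. This gives
$$T\epsilon\le K\Bigl(1+\sum_{t<T}\|x_t\|_t\Bigr).$$
The assumed bound on $T$ implies $T\ge2K/\epsilon$, so the total length is at least $T\epsilon/(2K)$. Steps shorter than $\ell:=\epsilon/(4K)$ contribute at most $T\epsilon/(4K)$. Every step has length at most $\epsilon$. Hence at least $T/(4K)$ steps have length at least $\ell$.

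*Conclusion.* We apply Theorem 4.3 with $B=B_0+T\epsilon^2/\zeta\ge B_T$ and $\alpha=\epsilon/(20\Gamma NK)$. Since $\log(16\kappa/\alpha)\le\Lambda$,
$$\frac{5B}{\alpha}\log\frac{16\kappa}\alpha\le\frac1{8KN}\Bigl(\frac{GB_0\Lambda}\epsilon+G\epsilon\Lambda\,T\Bigr).$$
Using $G\epsilon\Lambda\le1$ and the assumed bound on $T$, the right side of (5) is at most $T/(4KN)$. Thus (5) holds. ∎

### B.6 Proof of Theorem 4.6

Write $J^t=J(\pi_t)$, which is nondecreasing in every coordinate. Each iterate has full support, because $D(\pi_t\|\pi_{t+1})$ is finite.

As a function of the occupancy measure, $D(\cdot\|\pi_t)$ has gradient $y_t:=\log(\pi_{t+1}/\pi_t)$ at $q_{t+1}$. The constraints in (7) are linear in the occupancy measure. Hence there are multipliers $w_t\ge0$ with
$$\sum_iw_{t,i}r_i-y_t\in\mathcal N_{t+1},\tag{15}$$
where $\mathcal N_{t+1}$ is the outward normal cone of $\mathcal Q$ at $q_{t+1}$. For every feasible $\mu$, it follows that
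$$w_t^\top\bigl(J(\mu)-J^{t+1}\bigr)\le y_t^\top(q^\mu-q_{t+1})=D(\mu\|\pi_t)-D(\mu\|\pi_{t+1})-D(\pi_{t+1}\|\pi_t).\tag{16}$$

Put $W_t=\sum_{u<t}w_u$. Summing (16) over $t<T$, first with $\mu$ attaining $\operatorname{gap}(\pi_T)$ and then with $\mu=\pi_T$, gives
$$\|W_T\|_1\operatorname{gap}(\pi_T)\le B_0,\qquad\sum_{t<T}W_t^\top(J^{t+1}-J^t)\le B_0.\tag{17}$$
Taking $\mu=\pi_t$ in (16) gives
$$\epsilon^2\le w_t^\top(J^{t+1}-J^t).\tag{18}$$

*The uniform bound.* Let $b=B_0/N$ and $\eta_t=\max_iw_{t,i}/(b+W_{t,i})>0$. Each objective increases by at most $2$ in total. By (18) and (17),
$$\sum_{t<T}\frac{\epsilon^2}{\eta_t}\le\sum_{t<T}\sum_i(b+W_{t,i})(J_i^{t+1}-J_i^t)\le3B_0.$$
The logarithm is concave, and $u\mapsto\log(1+1/u)$ is convex and decreasing. Therefore
$$N\log\Bigl(1+\frac{\|W_T\|_1}{B_0}\Bigr)\ge\sum_i\log\Bigl(1+\frac{W_{T,i}}b\Bigr)\ge\sum_{t<T}\log(1+\eta_t)\ge T\log\Bigl(1+\frac{T\epsilon^2}{3B_0}\Bigr).$$
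Together with (17), this proves (8).

*Convergence.* Suppose that the run does not stop, and let $\pi_\infty$ be a cluster point. It is feasible, and $J(\pi_\infty)\ge J^t$ for all $t$. By (16), $D(\pi_\infty\|\pi_t)$ is nonincreasing. It tends to zero along a subsequence, and hence along the whole sequence. Thus $\pi_t\to\pi_\infty$, and the limit has zero gap by (8).

Let $F$ be the support of $q_\infty$, and put $R_t=J(\pi_\infty)-J^t\ge0$. Then $R_t$ decreases to zero, and $y_t\le1$ on $F$ for all large $t$.

*A large weight exhausts its objective.* We claim that there is $\kappa'\ge1$ such that, for all large $t$,
$$w_{t,i}\ge2\kappa'\quad\Longrightarrow\quad R_{t+1,i}\le2e^{-w_{t,i}/(2\kappa')}.\tag{19}$$

For $L\ge1$, let $I=\{y_t\ge-L\}$. Consider the homogeneous system in $(w',y')$
$$w'\ge0,\qquad\sum_jw_j'r_j-y'\in\mathcal N_{t+1},\qquad y'\ge0\text{ on }I,\qquad y'\le0\text{ on }F.$$
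By (15), the pair $(w_t,y_t)$ satisfies the first two conditions. It violates the others by at most $L$. A polytope has finitely many normal cones, all polyhedral, so only finitely many such systems occur. Hoffman's bound therefore gives a single $\kappa'\ge1$ for which there is always a solution within $\kappa'L$ of $(w_t,y_t)$ in the maximum norm.

Take $L=w_{t,i}/(2\kappa')$. Then $w_i'\ge\kappa'L$, and $|y'|\le2\kappa'|y_t|$ off $I$. The four conditions give
$$\kappa'L\,R_{t+1,i}\le w'^\top R_{t+1}\le y'^\top(q_\infty-q_{t+1})\le2\kappa'\sum_{(s,a)\notin I}q_{t+1}(s,a)\,|y_t(s,a)|.$$
Off $I$, we have $q_{t+1}=d_{t+1}\pi_te^{-|y_t|}$ with $|y_t|>L\ge1$. The last sum is thus at most $Le^{-L}$, which proves (19).

*Tower growth.* Set $c=\epsilon^2/(4\kappa'NB_0)$ and $v_{t,i}=c/R_{t,i}\in(0,\infty]$. Each $v_{t,i}$ is nondecreasing in $t$ and tends to infinity. Choose $t_0$ so that, for $t\ge t_0$, (19) holds and $v_{t,i}\ge\max\{1,\log(2/c)\}$ for all $i$.

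By (18), each step has an index $i$ with $w_{t,i}R_{t,i}\ge\epsilon^2/N$. We again call this a hit. At a hit with $t\ge t_0$, the definition of $v$ and then (19) give
$$w_{t,i}\ge4\kappa'B_0v_{t,i},\qquad v_{t+1,i}\ge\frac c2e^{2v_{t,i}}\ge e^{v_{t,i}}.$$

Among the $Nj+1$ steps starting at $t_0$, some index is hit at least $j+1$ times. At its last hit, $w_{t,i}\ge B_0\operatorname{tow}(j)$. By (17), $\operatorname{gap}(\pi_T)\le1/\operatorname{tow}(j)$ for all $T\ge t_0+Nj+1$. Taking $j=\log^*(1/\delta)$ and $T_0=t_0+1$ completes the proof. ∎
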